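# A Short Proof of Feasibility Optimality of Bandwidth Sharing for Real-time Traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*—George and Joseph proposed a debt-based policy by which wireless operators share timeslots and schedule packets with deadlines, and showed that it is *feasibility optimal*. We give a short proof of their theorem in the same model, which has finite-state Markov arrivals, i.i.d. channels and one sharing bound per pair of operators. Besides two classical laws of large numbers, the proof needs one inequality, used twice, and a summation by parts. It uses no stationary randomized policy, no multi-period drift and no limiting fluid model. It also shows that the policy meets the long-run requirements almost surely whenever they are feasible, even if they are not strictly feasible.

## I. Introduction

This paper revisits the optimality of bandwidth sharing for real-time traffic. A real-time packet that misses its deadline is lost, so an overloaded operator gains from borrowing the idle timeslots of another operator. George and Joseph [1] study such borrowing under two long-run requirements: each client must receive enough packets on time, and the loans between any two operators must nearly balance. Their policy records a *debt* for each requirement and greedily minimizes a debt-weighted sum. Their main theorem says that this policy meets all strictly feasible requirements.

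The main obstacle in proving the theorem is that arrivals have memory. The debts are correlated with the current arrivals, so the expected drift over one period need not have the right sign. The usual remedy, followed in [1], is to group periods into long blocks and to compare the policy on each block with a stationary randomized policy.

We observe that neither step is needed. Debts change by a bounded amount per period. When weights of this kind multiply a sequence whose time average is zero, the first $K$ products sum to $o(K^2)$, *however the two are correlated*. This handles arrival fluctuations and channel fluctuations alike. It shows that the squared debts are $o(K^2)$, which is all that the theorem requires.

### A. Main Contributions

1) We give a short, self-contained proof of [1, Theorem 1] (see Appendix A).
2) In the same model and with no extra step, the proof replaces strict feasibility by feasibility, and convergence in probability by almost sure convergence (see Section IV).

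### B. Organization of the paper

Section II reviews earlier proof techniques. Section III recalls the model, and Section IV states the policy and the theorem. Section V compares the proofs and Section VI concludes. Appendix A contains the proof. Appendix B, which the proof does not use, explains a convention about tolerances.

## II. Related Work

**On scheduling real-time traffic using debts:** Hou, Borkar and Kumar [2] introduced the period-based model and analyzed debt-based policies. Hou and Kumar [3] treated more general traffic and channels using Lyapunov drift. The sharing model, the policy and the theorem considered here are due to [1], and [4] extends that framework to video quality.

**On max-weight policies:** The policy of [1] is a max-weight rule, and the squared norm that we use as a potential goes back to Tassiulas and Ephremides [5]. For environments with memory, Neely [6] combines a reduction to stationary randomized policies with multi-slot drift. His sample-path analysis [7] compares the policy, frame by frame, with one that can look ahead. Fluid limits give another route [8], [9]. Our inequality (12) is the familiar half-space condition from Blackwell's approachability theory [10], whose connection with max-weight is developed in [11].

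**On sample-path stability:** The closest general result that we know is due to Ross, Bambos and Michailidis [12], building on [13]. They prove sublinear queue growth on the closed stability region, assuming only long-run averages for the traffic and the environment. Their model has continuous time and known service rates, rather than random delivery failures. In view of their result, the two strengthenings above are to be expected. Our contribution is the short proof.

**On averaging by summation by parts:** Lemma 1 below is an elementary instance of Abel summation. This way of removing noise along a sample path is standard in stochastic approximation (see, e.g., [14], [15]), and we claim no novelty for it. We have not seen it used to prove the present theorem.

## III. System Model

We use the model of [1], with a single index for clients. There are finite sets $\mathcal O$ of operators, $\mathcal R$ of regions and $\mathcal N$ of clients. The clients of operator $i$ in region $r$ form the set $\mathcal N_r^i$. Each period $k=1,2,\dots$ has $T$ timeslots. We write $[x]^+=\max(x,0)$. For vectors, this operation and all inequalities are entrywise, and $\|\cdot\|$ is the Euclidean norm.

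**Arrivals:** Client $n$ gets $A_n(k)\in\{0,1\}$ packets at the start of period $k$, and a packet expires when its period ends. The clients' arrival processes are independent, stationary, irreducible finite-state Markov processes, unaffected by the decisions. Let $\mathbf A(k)=(A_n(k))_{n\in\mathcal N}$.

**Scheduling and wireless channel:** The variable $b_n(k)\in\{0,1\}$ indicates whether client $n$ is scheduled, and $b_n(k)I_n(k)$ packets are delivered to it. The channel outcomes $I_n(k)$ are independent Bernoulli variables with means $P_n$. They are not known when the decision is made. That is, $\mathbf I(k)$ is independent of the history $\mathcal F_k$, which consists of all earlier periods together with the arrivals and the decision of period $k$.

**Timely throughput requirement:** Client $n$ has a target $q_n\ge0$. For every $\xi_1>0$, it requires

$$\operatorname{Prob}\Big\{\frac1K\sum_{k=1}^K b_n(k)I_n(k)\ge q_n-\xi_1\Big\}\to1\quad\text{as }K\to\infty.\tag{1}$$

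### A. Bandwidth Sharing Model

In region $r$, operator $j$ gives a nonnegative number $S_r^{j\to i}(k)$ of whole timeslots to operator $i$, where $j=i$ means its own use. The net amount that $i$ borrows from $j$ is

$$\Delta^{i,j}(\mathbf S)=\sum_{r\in\mathcal R}\big(S_r^{j\to i}-S_r^{i\to j}\big).$$

Each pair of distinct operators has one sharing bound $\zeta^{(i,j)}=\zeta^{(j,i)}\ge0$. For every $\xi_2>0$, the pair requires

$$\operatorname{Prob}\Big\{\frac1K\Big|\sum_{k=1}^K\Delta^{i,j}(\mathbf S(k))\Big|\le\zeta^{(i,j)}+\xi_2\Big\}\to1\quad\text{as }K\to\infty.\tag{2}$$

The tolerances $\xi_1,\xi_2$ are arbitrarily small, as they are in the proof in [1] (see its Lemma 4, and Appendix B below).

For an arrival pattern $a\in\{0,1\}^{\mathcal N}$, put $a_r^i=\sum_{n\in\mathcal N_r^i}a_n$. Let $\mathcal U(a)$ be the set of decisions $u=(\mathbf b,\mathbf S)$ such that, for all $n,i,r$,

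$$\begin{gathered}
b_n\le a_n,\qquad \sum_{n\in\mathcal N_r^i}b_n\le\sum_jS_r^{j\to i},\qquad \sum_jS_r^{i\to j}\le T,\qquad S_r^{i\to i}\le a_r^i,\\
\sum_{j\ne i}S_r^{i\to j}\le[T-a_r^i]^+,\qquad \sum_{j\ne i}S_r^{j\to i}\le[a_r^i-T]^+ .
\end{gathered}\tag{3}$$

These are the per-period constraints of [1]. We use only that $\mathcal U(a)$ is finite and nonempty (it contains the zero decision).

### B. Feasibility Optimal Policy

A *policy* chooses $u(k)\in\mathcal U(\mathbf A(k))$ in each period, and may use the past and randomization. The pair $(\mathbf q,\boldsymbol\zeta)$ is *feasible* if some policy meets (1) and (2) for all clients and all pairs of operators. It is *strictly feasible* if $(\mathbf q/\kappa,\kappa\boldsymbol\zeta)$ is feasible for some $\kappa\in(0,1)$. Strict feasibility implies feasibility, because $\mathbf q/\kappa\ge\mathbf q$ and $\kappa\boldsymbol\zeta\le\boldsymbol\zeta$. A *feasibility optimal* policy meets (1) and (2) whenever $(\mathbf q,\boldsymbol\zeta)$ is strictly feasible.

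## IV. Online Sharing and Scheduling Policy

We collect all the requirements in one vector. For a decision $u=(\mathbf b,\mathbf S)$ and $x\in[0,1]^{\mathcal N}$, define

$$y(u,x)=\Big(\big(q_n-b_nx_n\big)_{n\in\mathcal N},\ \big(\Delta^{i,j}(\mathbf S)-\zeta^{(i,j)}\big)_{i\ne j}\Big).\tag{4}$$

The *shortfall* in period $k$ is $Y(k)=y(u(k),\mathbf I(k))$. Since $\Delta^{j,i}=-\Delta^{i,j}$, the entries $(i,j)$ and $(j,i)$ account for the two signs in (2). Hence (1) and (2) together are equivalent to

$$\Big[\frac1K\sum_{k=1}^KY(k)\Big]^+\to0\quad\text{in probability.}\tag{5}$$

Let $Q(k)$ be the vector of delivery debts $\delta_n(k)$ and sharing debts $\sigma^{i\to j}(k)$, indexed as in (4).

---

**Online Sharing and Scheduling Policy of [1]**

Start from $Q(1)=0$. In period $k$, choose any

$$u(k)\in\operatorname*{argmin}_{u\in\mathcal U(\mathbf A(k))}\ Q(k)\cdot y(u,\mathbf P),\tag{6}$$

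and then set

$$Q(k+1)=[Q(k)+Y(k)]^+.\tag{7}$$

---

The objective in [1, (9)] is $-\sum_n\delta_nb_nP_n+\sum_{i\ne j}\sigma^{i\to j}\Delta^{i,j}(\mathbf S)$. It differs from the one in (6) by terms that do not involve $u$, so the minimizers are the same. The update (7) is [1, (11)–(12)].

### A. Optimality

**Theorem 1.** *In the model of Section III, let $(\mathbf q,\boldsymbol\zeta)$ be feasible. Then the policy (6)–(7) satisfies*

$$\Big[\frac1K\sum_{k=1}^KY(k)\Big]^+\to0\quad\text{almost surely.}\tag{8}$$

*In particular, it meets (1) and (2), and it is feasibility optimal.*

The last assertion is [1, Theorem 1]. The proof is in Appendix A.

## V. Comparison of Proofs

Table I shows what replaces each stage of the original proof.

TABLE I: Stages of the two proofs

| Task | Proof in [1] | Appendix A |
|---|---|---|
| Using feasibility | Pass to a stationary randomized policy with slack | Average (11) along any policy that meets the requirements |
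| Handling memory in arrivals | Choose a long block and bound the conditional drift over it (its Lemma 1) | Sum by parts |
| Showing that debts are sublinear | Bound time-averaged mean debts, apply an auxiliary lemma, and fill in between blocks (its Lemmas 2–4) | Take a square root |

The general methods of Section II also need stages that are absent here. The drift method [6] uses a stationary comparison policy and blocks. The method of [7] uses frames, and its lookahead benchmark would still have to be related to feasibility. Fluid methods [8], [9] construct limit trajectories and then prove that they are stable. The argument of [12] describes the stability region by convex combinations, and then proceeds through a series of lemmas on sequences of times.

The drift approach does yield a by-product that ours does not: with slack, it bounds the time average of the expected debts [1, Lemma 2]. That bound is not part of feasibility optimality, and we do not claim it.

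## VI. Conclusions

In the model of [1], feasibility optimality follows from two facts. Feasibility makes the averaged minimum in (6) nonpositive for every fixed debt vector, and the debts move too slowly for zero-average fluctuations to matter. The Markov assumption serves only to ensure that arrival patterns have long-run frequencies.

## Appendix

### A. Proof of Theorem 1

We use two classical laws of large numbers.

- **(L1)** In a finite Markov chain, the fraction of time spent in each state converges almost surely, possibly to a random limit. This is the ergodic theorem [16, Theorem 1.10.2], applied to the closed class that the chain eventually enters.
- **(L2)** The running averages of uniformly bounded martingale differences tend to zero almost surely. This follows from Azuma's inequality [17] and the Borel–Cantelli lemma.

**Lemma 1.** *Let $(w_k)$ and $(x_k)$ be real sequences with $w_1=0$, $|w_{k+1}-w_k|\le C$ for all $k$, and $s_K:=\sum_{k=1}^Kx_k=o(K)$. Then $\sum_{k=1}^Kw_kx_k=o(K^2)$.*

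*Proof.* Writing $w_k$ as the sum of its increments gives

$$\Big|\sum_{k=1}^Kw_kx_k\Big|=\Big|\sum_{k=1}^{K-1}(w_{k+1}-w_k)(s_K-s_k)\Big|\le2CK\max_{k\le K}|s_k|.$$

The maximum is $o(K)$ because $s_K=o(K)$. $\square$

*Proof of Theorem 1.* The clients' independent chains together form a finite Markov chain. By (L1), each arrival pattern $a$ almost surely has a long-run frequency $\pi_a$. We argue on sample paths, so it does not matter whether $\pi_a$ is random. Define

$$h_a(v)=\min_{u\in\mathcal U(a)}v\cdot y(u,\mathbf P),\qquad h(v)=\sum_a\pi_ah_a(v).\tag{9}$$

Under any policy, define the arrival and channel fluctuations

$$e_a(k)=\mathbf 1\{\mathbf A(k)=a\}-\pi_a,\qquad M(k)=Y(k)-y(u(k),\mathbf P).\tag{10}$$

Almost surely, both have partial sums $o(K)$. For $e_a$, this is the definition of $\pi_a$. For $M$, it follows from (L2): the entries of $M(k)$ are $0$ or $b_n(k)(P_n-I_n(k))$, so they are bounded, $\mathcal F_{k+1}$-measurable, and have mean zero given $\mathcal F_k$.

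By (9), we have $v\cdot y(u(k),\mathbf P)\ge h_{\mathbf A(k)}(v)$ for every vector $v$. In the notation (10), this reads

$$v\cdot Y(k)\ \ge\ h(v)+\sum_ah_a(v)\,e_a(k)+v\cdot M(k),\tag{11}$$

with equality when $u(k)$ attains the minimum. We use (11) twice.

**Step 1: a policy that meets the requirements.** By feasibility, some policy satisfies (5). Choose a subsequence of values of $K$ along which the convergence in (5) is almost sure. Fix a sample path on which this convergence holds and the fluctuations have partial sums $o(K)$. For any $v\ge0$, average (11) over $k\le K$ and let $K\to\infty$ along the subsequence. The left side has upper limit at most $0$, and the right side tends to $h(v)$. Thus, almost surely,

$$h(v)\le0\quad\text{for all }v\ge0.\tag{12}$$

Since $h$ depends only on the arrivals, (12) holds almost surely whichever policy is run.

**Step 2: the policy (6)–(7).** Let $B$ bound $\|y(u,x)\|$ over all decisions $u$ and all $x\in[0,1]^{\mathcal N}$. By (7),

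$$\|Q(k+1)\|^2\le\|Q(k)\|^2+2\,Q(k)\cdot Y(k)+B^2.$$

By (6), equality holds in (11) for $v=Q(k)$, and $h(Q(k))\le0$ by (12). Summing over $k\le K$ therefore gives, almost surely,

$$\|Q(K+1)\|^2\le KB^2+2\sum_a\sum_{k=1}^Kh_a(Q(k))\,e_a(k)+2\sum_{k=1}^KQ(k)\cdot M(k).\tag{13}$$

We have $Q(1)=0$ and $\|Q(k+1)-Q(k)\|\le B$. Each $h_a$ vanishes at $0$ and is $B$-Lipschitz, being a minimum of $B$-Lipschitz linear functions. So each of the finitely many weights in (13), namely $h_a(Q(k))$ and the entries of $Q(k)$, starts at zero and has bounded increments. By Lemma 1, the right side of (13) is $o(K^2)$. Hence $\|Q(K+1)\|=o(K)$ almost surely.

Finally, (7) gives $Y(k)\le Q(k+1)-Q(k)$, so $\sum_{k=1}^KY(k)\le Q(K+1)$. This proves (8), and hence (5), which is equivalent to (1) and (2). Every strictly feasible pair is feasible, so the policy is feasibility optimal. $\square$

### B. Remark on the tolerances

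The text of [1] introduces $\xi_1$ and $\xi_2$ as small constants, while its proof treats them as arbitrarily small. The latter reading is needed: if one fixed $\xi_1\in(0,\frac12]$ were used both to define feasibility and to judge the policy, the statement would be false.

To see this, take one operator, one region, $T=1$, and two clients that each get a packet in every period. Let $\mathbf P=(1,\frac12)$ and $\mathbf q=(\frac12+c,\frac14+c)$, where $c=0.9\,\xi_1$. Alternating between the clients gives throughputs $(\frac12,\frac14)$. These exceed $q_n/\kappa-\xi_1$ for $\kappa$ close to $1$, so $\mathbf q$ would count as strictly feasible.

The policy (6)–(7) serves client 1 when $D=\delta_1-\delta_2/2$ is positive, and then $D$ decreases. It serves client 2 when $D$ is negative, and then $D$ increases. Since its steps are bounded, $D$ stays bounded. Also, (7), (L2) and $b_1+b_2\le1$ give

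$$\delta_1(K+1)+2\delta_2(K+1)\ge3cK-o(K)\quad\text{almost surely.}$$

Hence $\delta_2(K+1)\ge1.08\,\xi_1K-o(K)$. The truncation in (7) then acts on $\delta_2$ only finitely often, so the cumulative shortfall of client 2 is $\delta_2(K+1)-O(1)$. This client therefore misses its target by more than $\xi_1$.
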